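# A SHARP QUERY THRESHOLD FOR ADVERSARIAL SUBSET SELECTION WITH A STABLE ATTACKER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A defense against attacks on at most $b$ of $n$ instances must find the worst subset, while the attacker is retrained for every subset. ROGET approaches this problem through weak submodularity, assuming an $L$-Lipschitz loss, a $K$-Lipschitz perturbation cost and a $\beta$-stable attacker. We determine how far its guarantee can be improved under these assumptions. With oracle access and $\delta=b/n\le 1/2$, the additive error has a sharp threshold at
$$\tau=2\delta\ln(2-\delta)\,\beta\min\{L,K\}.$$
We give a randomized algorithm that reaches error $\tau+\varepsilon\delta L\beta$ with $\delta^{-O(1/\varepsilon)}\mathrm{poly}(n)$ queries. Reaching any fixed fraction of $\tau$ below one takes $2^{\Omega(b)}$ queries. The exponent $1/\varepsilon$ is also necessary when $K\le L/2$, $\varepsilon$ is small and $b$ is large. The same threshold governs the full min-max training problem when the objective is convex and Lipschitz in the model parameters. Finally, for $K\le L$, quadratic growth of the attacker's objective removes the error floor. The exponent is then $O(1/\varepsilon^2)$, and we prove a matching lower bound in an explicit range of parameters.

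## 1 INTRODUCTION

Adversarial training usually protects every instance and loses clean accuracy in doing so. An attacker may, however, care about only a small, unknown part of the data. The paper *Robust Training through Adversarially Selected Data Subsets* (henceforth ROGET) models this as a min-max game. The learner chooses a model, the adversary chooses a subset, and an attack network is trained on that subset. Every selected instance changes the network, so choosing the subset is a bilevel problem.

ROGET assumes that one additional instance moves the network's parameters by at most $\beta/|S|$. It deduces that the objective is a weakly submodular function minus a modular one, and applies the distorted greedy algorithm of Harshaw et al. (2019). That algorithm is optimal for general functions of this form. Yet its guarantee here gives up at least a $1/e$ fraction of the optimum, however stable the attacker is. This leaves open how much of the loss is due to the reduction and how much is inherent in a retrained attacker. Appendix A reviews earlier work and credits the techniques we borrow.

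### 1.1 OUR CONTRIBUTIONS

All results are in the oracle model of Section 2, with $\delta=b/n\le1/2$.

**An algorithm that uses stability directly.** We reach error $\tau+\varepsilon\delta L\beta$ (Theorem 3). This bound does not depend on the size of the losses or on the diameter of the attacker's parameter space. Up to the $\varepsilon$ term, it is smaller on every instance than the error allowed by ROGET's subset selection guarantee (Appendix B). It extends to training for convex Lipschitz objectives (Corollary 4).

**A matching lower bound.** No algorithm improves the constant in $\tau$ with $2^{o(b)}$ queries, even if the training objective is affine in the model (Theorem 5). When the attacker pays no cost ($K=0$), stability alone gives an additive approximation scheme. Any positive $K$ rules one out.

**Optimal rates.** For $K\le L/2$, small $\varepsilon$ and large $b$, the exponent of our algorithm is optimal up to a constant (Theorem 6). Under quadratic growth we remove the floor and determine the order of the new exponent, within the parameter range of Theorem 7.

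## 2 PROBLEM FORMULATION

**Instances, losses and the attacker.** Let $D=\{1,\dots,n\}$ index the instances $(x_i,y_i)$. The model $h_\theta$ and the attack network $a_\phi$ have parameters in compact convex sets $\Theta$ and $\Phi$. Norms are Euclidean unless marked. Write
$$\ell_i(\theta,\phi)=\ell(h_\theta(a_\phi(x_i)),y_i),\qquad p_i(\phi)=\mu C(a_\phi(x_i),x_i),\qquad c_i(\theta)=\rho\,\ell(h_\theta(x_i),y_i)$$
for the attacked loss, the perturbation cost and the weighted clean loss. The attacker's utility is $u_i=\ell_i-p_i$. For $S\ne\emptyset$, retraining returns a fixed choice of
$$\phi^*(\theta,S)\in\arg\max_{\phi\in\Phi}\sum_{i\in S}u_i(\theta,\phi).$$

**The training problem.** Following ROGET, define
$$F(\theta,S)=\frac1n\Big[\sum_{i\in S}\ell_i(\theta,\phi^*(\theta,S))+\sum_{i\notin S}c_i(\theta)\Big],$$
$$F^{\max}(\theta)=\max_{|S|\le b}F(\theta,S),\qquad \mathrm{OPT}=\min_\theta F^{\max}(\theta).$$
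For a given $\theta$, the *error of a set* $S$ with $|S|\le b$ is $F^{\max}(\theta)-F(\theta,S)$. The *error of a model* $\theta$ is $F^{\max}(\theta)-\mathrm{OPT}$.

**Assumptions 1.** The constants $L,\beta>0$ and $K\ge0$ are known.

1. **Lipschitz continuity.** As functions of $\phi$, each $\ell_i$ is $L$-Lipschitz and each $p_i$ is $K$-Lipschitz.
2. **Stability.** $\|\phi^*(\theta,S\cup\{i\})-\phi^*(\theta,S)\|\le\beta/|S|$ for all $\theta$, all $i$ and all $S\neq\emptyset$.

ROGET's assumptions imply these, and our hard instances can be realized in its model (Appendix B). Throughout,
$$\delta=b/n\le\tfrac12,\qquad M=\min\{L,K\},\qquad \tau=2\delta\ln(2-\delta)M\beta .$$

**Access to the problem.** There are two kinds of query.

- A *retraining query* $(\theta,S)$, with $S$ of any size, returns $\phi^*(\theta,S)$ and $F(\theta,S)$. If $F(\cdot,S)$ is convex, it also returns a subgradient.
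- An *evaluation query* $(\theta,\phi)$ returns all $\ell_i,p_i,c_i$ at that point, together with any derivatives that exist.

**Notion of hardness.** A class of instances is *$(Q,\mathcal E)$-hard* if every randomized algorithm with at most $Q-1$ queries has, on some instance of the class, error greater than $\mathcal E$ with probability at least $1/2$. We require this both for algorithms that return a model and for algorithms that are given $\theta$ and return a set.

## 3 PROPOSED APPROACH

### 3.1 CHARACTERIZATION OF $F$ THROUGH STABILITY

Fix $\theta$ and omit it. For a vector $m$, write $m(S)=\sum_{i\in S}m_i$. Maximizing $F$ is the same as maximizing
$$f(S)=nF(S)-c(D)=\sum_{i\in S}[\ell_i(\phi^*(S))-c_i].$$
The first lemma bounds how far the attacker can move between two sets.

**Lemma 1.** *Under Assumptions 1, if $|S|=|U|=s\ge1$, then*
$$\|\phi^*(S)-\phi^*(U)\|\le\min\Big\{\frac{2\beta|S\setminus U|}{s},\ \ 2\beta\ln\Big(2-\frac{|S\cap U|}{s}\Big)+\frac{2\beta}{s}\Big\}.$$

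A random $b$-set contains about a $\delta$ fraction of any fixed $b$-set. This is the origin of $2\ln(2-\delta)$.

**Alternative representation of $f$.** For a nonempty *anchor* $A\subseteq D$, let
$$\Delta_A(S)=\sum_{i\in S}[u_i(\phi^*(S))-u_i(\phi^*(A))]\ \ge0 .$$
Then
$$f(S)=\sum_{i\in S}[u_i(\phi^*(A))-c_i]+\sum_{i\in S}p_i(\phi^*(S))+\Delta_A(S).\tag{1}$$
The first term is modular. The second depends on the attacker only through $K$-Lipschitz functions. The third is nonnegative, and it is small at $U$ if the anchor is a sample from $U$.

**Lemma 2.** *Under Assumptions 1, if $A$ is a uniformly random $k$-subset of $U$ with $1\le k\le|U|$, then $\mathbb E\,\Delta_A(U)\le(L+K)\beta(|U|-k)/k$.*

### 3.2 PROPOSED ALGORITHM

**Development of the algorithm.** We run exponential weights over sets of size $s$, and score the instances with the most recently trained attacker. To obtain the constant in $\tau$, we also penalize the instances just selected. Low regret then forces one of two outcomes: our sets overlap the optimum at least as much as random sets do, or they gain enough value to make up the difference.

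---
**Procedure** SPREAD$(s,m,g,B,\lambda,\xi)$, where $m\in\mathbb R^n$ and $g$ maps $s$-sets to $\mathbb R^n$

1. Set $T=\lceil144\,\xi^{-2}\ln(en)\rceil$, $\eta=\sqrt{\ln(en)/T}/(6B)$ and $W_0=0$. Pick any $s$-set $S_0$.
2. For $t=1,\dots,T$:
   - Set $V_t=W_{t-1}+m+g(S_0)$.
   - Draw an $s$-set $S_t$ with probability proportional to $\exp(\eta V_t(S_t))$.
   - Set $r_t=g(S_t)-g(S_0)-\lambda\mathbf 1_{S_t}+4B\mathbf 1$ and $W_t=V_t+r_t$.
3. Return $S_1,\dots,S_T$.

---

If $B=0$, then $g$ is constant and we return the $s$ largest entries of $m+g$. Each draw takes $O(ns)$ arithmetic operations by dynamic programming.

*Outline.* We call SPREAD for every $s\in\{1,\dots,b\}$ with $\lambda=2B/(2-s/n)$. We output the best set seen, including $\emptyset$. There are two kinds of call.

- *Plain:* $m_i=-c_i$, $g_i(S)=\ell_i(\phi^*(S))$ and $B=L\beta$.
- *Anchored:* draw a uniformly random $A\subseteq D$ of size $k_s=\min\{s,\lceil s/(\xi b)\rceil\}$. Use $m_i=u_i(\phi^*(A))-c_i$, $g_i(S)=p_i(\phi^*(S))$ and $B=K\beta$.

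**Approximation guarantees.** Proofs are in Appendix C.

**Theorem 3.** *Let Assumptions 1 hold, fix $\theta$, and let $\varepsilon\in(0,1]$.*

1. *With $O(b\,\varepsilon^{-2}\ln n)$ queries one can find a set with expected error at most $2\delta\ln(2-\delta)L\beta+(\varepsilon+4/b)\delta L\beta$.*
2. *With $\delta^{-O(1/\varepsilon)}\mathrm{poly}(n)$ queries one can find, with probability at least $1/2$, a set with error at most $\tau+\varepsilon\delta L\beta$.*

*In both bounds, $\delta\ln(2-\delta)$ may be replaced by $(s/n)\ln(2-s/n)$, where $s$ is the size of an optimal set.*

Part (1) already attains the threshold asymptotically when $K\ge L$. Its proof does not use the optimality of $\phi^*$, so it applies to any stable deterministic training rule.

**Corollary 4.** *Suppose also that $\Theta$ has diameter $R$, and that every $F(\cdot,S)$ is convex with subgradients bounded by $\nabla_{\max}$. Then $O(J\ln(2J))$ runs of Theorem 3(2) give, with probability at least $1/2$, a model with error at most $\tau+\varepsilon\delta L\beta+R\nabla_{\max}/\sqrt J$.*

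## 4 LOWER BOUNDS

Proofs are in Appendix D. The first result shows that $\tau$ cannot be improved.

**Theorem 5.** *Let $M>0$ and $\varepsilon\in(0,1]$. The instances satisfying Assumptions 1, with unique maximizers $\phi^*$ and with $F$ affine in $\theta$, are $(Q,\mathcal E)$-hard for*
$$Q=\tfrac14\exp(\varepsilon^2b/72),\qquad \mathcal E=\tau-\varepsilon\delta M\beta .$$

**Proof sketch.** We give the attacker a direction in which the loss and the cost rise together. Its utility is almost flat in that direction, so a tiny term can steer it to a prescribed position for each set. We prescribe positions that rise toward a hidden set as fast as stability permits. They reveal nothing on sets whose overlap with the hidden set is typical.

The next result shows that the exponent $1/\varepsilon$ in Theorem 3(2) is necessary.

**Theorem 6.** *Let $K\le L/2$, let $k\ge10^4$ be an integer, and let $b\ge10^{10}k^3\ln(1/\delta)$. The instances satisfying Assumptions 1, with $F$ convex and smooth in $\theta$, are $(Q,\mathcal E)$-hard for*
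$$Q=\tfrac18\,\delta^{-k/8},\qquad\mathcal E=\tau+10^{-4}\delta L\beta/k .$$

**The effect of curvature.** The flatness used in Theorem 5 is essential, as the following additional assumption shows.

**Assumption 2 (Quadratic growth).** For a known $\alpha>0$, all $\theta,\phi$ and all $S\ne\emptyset$,
$$\sum_{i\in S}[u_i(\theta,\phi^*(\theta,S))-u_i(\theta,\phi)]\ge\alpha|S|\,\|\phi-\phi^*(\theta,S)\|^2 .$$

**Theorem 7.** *Let $0<K\le L$, $\varepsilon\in(0,1]$ and $\Gamma=K^2/(\alpha L\beta)$.*

1. *Under Assumptions 1 and 2, $\delta^{-O(1/\varepsilon+\Gamma/\varepsilon^2)}\mathrm{poly}(n)$ queries suffice to find, with probability at least $1/2$, a set with error at most $\varepsilon\delta L\beta$.*
2. *Suppose $K\le L/2$, $\alpha\le L/(8\beta)$ and $\varepsilon\le K/(16L)$. Suppose that $k=\lfloor2^{-14}\Gamma/\varepsilon^2\rfloor$ is positive and divides $b$, and that $b$ divides $n$. Then the instances satisfying Assumptions 1 and 2, with $F$ affine in $\theta$, are $(\tfrac14\delta^{-k/8},\ \varepsilon\delta L\beta)$-hard.*

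The two exponents agree up to a constant when the conditions of part (2) hold and $\varepsilon\le\Gamma$.

## 5 CONCLUSION

Under ROGET's Lipschitz and stability assumptions, with $b\le n/2$, the error threshold for worst-case subset selection is exactly $2\delta\ln(2-\delta)\beta\min\{L,K\}$. The same holds for training with a convex Lipschitz objective. Three questions remain open. We do not determine the rate of approach to $\tau$ for $L/2<K<L$. We give no training algorithm for nonconvex objectives, although Theorem 3 applies at each fixed model. Our lower bounds concern oracle access, so particular architectures may allow smaller error.

# APPENDIX

## A RELATED WORK

**Approximate submodularity.** Harshaw et al. (2019) and Sviridenko et al. (2017) give tight guarantees in terms of the submodularity ratio and curvature, respectively. Their lower bounds do not address objectives generated by a stable maximizer. Adibi et al. (2021) combine gradient steps with approximate subset selection, and Corollary 4 uses their scheme.

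**Data subset selection.** Bilevel coresets (Borsos et al., 2020) and influential subsets (Hu et al., 2024) also optimize over retrained models, typically by greedy or influence-based methods. Konrad and Kuschnig (2026) obtain exact solutions for linear-fractional objectives. We know of no earlier matching bounds under stability alone.

**Retraining and online learning.** Perdomo et al. (2020) compare fixed points of retraining with optimal points. Farina and Perdomo (2026) show that no-regret learning produces performatively stable mixtures, which is the closest idea to SPREAD. SPREAD is built on exponential weights (Freund and Schapire, 1997). The overlap penalty is what yields the exact constant here.

**Borrowed tools.** Guessing a small sample of the optimum goes back to Inaba et al. (1994) and Arora et al. (1999). Lemma 2 is the leave-one-out argument of Bousquet and Elisseeff (2002). Lemma 8 is a known coupling (Efron, 1965; Pemantle and Peres, 2014), proved here for completeness. Hiding a random set or direction is standard (Nemhauser and Wolsey, 1978; Nemirovski and Yudin, 1983; Svitkina and Fleischer, 2011). Our constructions must also make the hidden structure come from an exact and stable maximizer.

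## B EXPLANATION OF THE ASSUMPTIONS

**Relation to ROGET.** ROGET assumes Lipschitz constants $L_h,L_x,L_\phi$ for the loss, the model and the attack network. It also assumes that $C$ is a metric with $C(x,x')\le q\|x-x'\|$. These give Assumptions 1(1) with $L=L_hL_xL_\phi$ and $K=\mu qL_\phi$. Its stability assumption is Assumptions 1(2).

**Comparison of guarantees.** Let $U$ be an optimal set and $s=|U|$. ROGET writes $F=G_\lambda-m_\lambda$ with $m_\lambda\ge0$, taking its regularizer to be nonnegative. Its Theorems 2 and 3 allow error $e^{-\gamma^*}G_\lambda(U)$. For its constant $\ell^*>0$, the definitions give
$$\gamma^*\le\frac{\ell^*}{\ell^*+3K\beta},\qquad G_\lambda(U)\ge\max\Big\{F(U),\ \frac sn(\ell^*+2K\beta)\Big\}.$$
Since $e^{-\gamma^*}\ge\max\{1/e,\,1-\gamma^*\}$, the allowed error is at least $\max\{F(U)/e,\ 2(s/n)K\beta\}$. Theorem 3(2) gives at most $2(\ln2)(s/n)K\beta+\varepsilon\delta L\beta$.

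**Realizing the hard instances.** In Appendix D we have $p_i=\mu\|\phi\|_\infty$, and all $\ell_i$ contain a common constant $\bar\ell$ that can be arbitrarily large. Take $x_i=(iR',0)$, $a_\phi(x)=x+(0,\phi)$ and $C(x,x')=\|x-x'\|_\infty$, so that $q=L_\phi=1$. Give every instance the label 1, out of two labels.

Let $\Pi$ be the projection onto $\Phi$. Set the log-probability of label 1 to $h_\theta(iR',\phi)=-\ell_i(\theta,\Pi\phi)$. Interpolate linearly in the first coordinate, and extend constantly beyond the end points. For large $\bar\ell$ we have $h_\theta\le-\ln2$, where cross entropy is 1-Lipschitz. The Lipschitz constant of $h_\theta$ is at most $L+o(1)$ as $R'\to\infty$. One evaluation query simulates a query to $h_\theta$ at any input.

In each construction, $\ell_i(\theta,\Pi0)$ is independent of $i$, of $\theta$ and of the hidden data. Thus all $c_i$ equal one constant $c$. For any fixed $\rho\in[0,1)$, increasing $\bar\ell$ makes $\bar\ell-c$ as large as needed.

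## C PROOFS OF THE TECHNICAL RESULTS IN SECTION 3

**Proof of Lemma 1.** Add elements to go from $S$ to $S\cup U$, then remove elements to reach $U$. The attacker moves by at most $2\beta\sum_{r=s}^{|S\cup U|-1}1/r$. The sum has $|S\setminus U|$ terms, each at most $1/s$, which gives the first bound. For the second, use $1/r\le\ln(1+1/r)+1/r-1/(r+1)$ and $|S\cup U|=2s-|S\cap U|$. ∎

**Proof of Lemma 2.** The case $k=|U|$ is trivial, so let $k<|U|$. Put $V(A)=|A|^{-1}\sum_{i\in A}u_i(\phi^*(A))$. Comparing $\phi^*(A)$ with $\phi^*(U)$ gives $\mathbb EV(A)\ge V(U)$ for a uniform subset of $U$ of any positive size.

Let $i$ be uniform in $U\setminus A$. Then $A\cup\{i\}$ is a uniform $(k+1)$-subset of $U$, and $i$ is uniform within it. By stability,
$$\mathbb E\,u_i(\phi^*(A))\ge\mathbb EV(A\cup\{i\})-\frac{(L+K)\beta}k\ge V(U)-\frac{(L+K)\beta}k .$$
Add the contributions of $A$ and $U\setminus A$. ∎

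**Proof of Theorem 3.** Let $U$ be optimal. Since $\emptyset$ is a candidate, we may assume $s=|U|\ge1$. Consider a call with this $s$. Let $S$ be a uniformly chosen member of its output, and put $\tilde f(S)=m(S)+\sum_{i\in S}g_i(S)$.

By Lemma 1, both kinds of call satisfy the hypothesis of Lemma 9. Lemma 1 also gives
$$g_i(S)\ge g_i(U)-2B\ln(2-|S\cap U|/s)-2B/s.$$
Bound the concave function $x\mapsto\ln(2-x)$ by its tangent at $s/n$, and sum over $U$:
$$\sum_{i\in U}g_i(S)\ge\sum_{i\in U}g_i(U)-2sB\ln(2-s/n)+\lambda\big(|S\cap U|-s^2/n\big)-2B .$$
The overlap term cancels the one in Lemma 9. Hence
$$\mathbb E\tilde f(S)\ge\tilde f(U)-2sB\ln(2-s/n)-(4+\xi s)B.\tag2$$
The function $x\ln(2-x)$ increases on $[0,1/2]$, because its derivative is at least $\ln(3/2)-1/3>0$.

*Part (1).* In a plain call $\tilde f=f$. Take $\xi=\varepsilon$ and divide (2) by $n$.

*Part (2).* Take $\xi=\varepsilon/8$. If $b<4/\xi$, enumerate the at most $(e/\delta)^b$ feasible sets. Otherwise, use plain calls if $K\ge L$ and anchored calls if $K<L$. In an anchored call,
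$$\Pr(A\subseteq U)=\binom s{k_s}\Big/\binom n{k_s}\ge\Big(\frac s{en}\Big)^{k_s}\ge\frac1{en}\Big(\frac\delta e\Big)^{1/\xi},\tag3$$
since $s\ln(en/s)$ increases with $s$. Condition on this event. Then $A$ is uniform in $U$, and Lemma 2 gives
$$\mathbb E\,\Delta_A(U)\le2\xi bL\beta.\tag4$$
By (1), $\tilde f=f-\Delta_A\le f$. So, for either kind of call, (2) yields
$$\mathbb E[f(U)-f(S)]\le2sM\beta\ln(2-s/n)+\tfrac12\varepsilon bL\beta .$$
The variable $f(U)-f(S)$ is nonnegative, and the first term on the right is at most $1.39\,bL\beta$. By Markov's inequality, the claimed error is attained with conditional probability at least $\varepsilon/5$. Repeating $O(n\varepsilon^{-1}(e/\delta)^{1/\xi})$ times gives success probability at least $1/2$. Finally, $e/\delta\le\delta^{-3}$ and $1/\varepsilon\le b$, which gives the query bound. ∎

**Proof of Corollary 4.** In round $j$, run Theorem 3(2) $O(\ln(2J))$ times at $\theta_j$, and keep the best set $S_j$. Then take a projected subgradient step on $F(\cdot,S_j)$ with step size $R/(\nabla_{\max}\sqrt J)$. This method has average regret at most $R\nabla_{\max}/\sqrt J$ (Zinkevich, 2003). With probability at least $1/2$, every $S_j$ meets the error bound. For the average iterate $\bar\theta$, convexity then gives
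$$F^{\max}(\bar\theta)\le\frac1J\sum_jF(\theta_j,S_j)+\tau+\varepsilon\delta L\beta\le\mathrm{OPT}+\frac{R\nabla_{\max}}{\sqrt J}+\tau+\varepsilon\delta L\beta.\qquad∎$$

## D PROOFS OF THE TECHNICAL RESULTS IN SECTION 4

Let $\mathcal P_N$ be the probability simplex in $\mathbb R^N$, with vertices $\mathbf e_1,\dots,\mathbf e_N$. Each lower bound applies Lemma 11 with a parameter $\xi$. Thus $\Theta=\mathcal P_N$ with $N=\lceil4/\xi\rceil$, and a hidden index $j$ is uniform in $\{1,\dots,N\}$. All hidden choices are independent. We set $c_i=c$ and $\ell_i=u_i+p_i$, and take $\bar\ell-c$ sufficiently large.

### D.1 THE ERROR FLOOR: THEOREM 5

We give the construction for any $\xi\in(0,1/4]$. Let $U$ be a uniform $b$-subset of $D$. Put $\sigma=1-\delta-\xi\in[1/4,1)$ and $H=2\ln(1+\sigma)<\ln4$.

**The prescribed positions.** For $|S|=s\ge1$, define
$$z_0(S)=\min\{H,(\ln(s/b))_+\},\qquad z_1(S)=\max\Big\{z_0(S),\ H-\ln\frac{|S\cup U|^2}{bs}\Big\},$$
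and $z_\theta=\theta_jz_0+(1-\theta_j)z_1$. Since $|S\cup U|^2\ge bs$, these values lie in $[0,H]$. Also $z_1(U)=H$, and $z_0(S)=0$ for $s\le b$.

Adding an element of $U$ to $S$ changes $\ln(|S\cup U|^2/s)$ by $-\ln(1+1/s)$. Adding any other element changes it by $2\ln(1+1/|S\cup U|)-\ln(1+1/s)$. Both changes have absolute value at most $1/s$. Therefore $z_\theta$ changes by at most $1/s$.

We claim that
$$z_1(S)=z_0(S)\quad\text{if}\quad s\le b/4\ \text{ or }\ |S\cap U|\le(\delta+\xi)s.\tag5$$
In the first case $|S\cup U|^2/(bs)\ge4>e^H$. In the second case put $t=s/b$. Then
$$\frac{|S\cup U|^2}{bs}\ge\frac{(1+\sigma t)^2}{t}\ge\frac{(1+\sigma)^2}{\max\{1,t\}} .$$
For $t\le1$, the last step holds because the difference is $(1-t)(1/t-\sigma^2)\ge0$. So the second entry in the definition of $z_1$ is at most both $(\ln t)_+$ and $H$. This proves (5). By Lemma 10, every fixed $S$ satisfies
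$$\Pr(z_1(S)\ne z_0(S))\le e^{-\xi^2b/2}.\tag6$$

**Making the positions optimal.** Let $w_S=\mathbf 1_S/|S|$. Distinct points $w_S$ are at distance at least $1/n$. Fix a smooth function $\chi:\mathbb R^n\to[0,1]$ with $\chi(0)=1$, supported in the ball of radius $1/(3n)$. Put
$$\zeta_\theta(w)=\sum_{S\neq\emptyset}\chi(w-w_S)\,z_\theta(S).$$
The supports of the terms are disjoint.

Set $\beta_1=(1-\xi)\beta$ and $\mu=(1-\xi)M$. The attacker's parameter is
$$\phi=\big(\tfrac12\xi\beta\,w,\ \beta_1(1+z)\big),\qquad w\in\mathcal P_n,\quad z\in[0,H].$$
Define
$$p_i=\mu\|\phi\|_\infty=\mu\beta_1(1+z),\qquad u_i=\bar\ell-\nu\big[\|w-\mathbf e_i\|^2+(z-\zeta_\theta(w))^2\big].$$
Choose $\nu>0$, independently of the hidden data, so small that $u_i$ is $\xi M$-Lipschitz in $\phi$. Then both $\ell_i$ and $p_i$ are $M$-Lipschitz.

The unique maximizer of $\sum_{i\in S}u_i$ is $(w,z)=(w_S,z_\theta(S))$. For $i\notin S$ we have $\|w_{S\cup\{i\}}-w_S\|^2=1/(s(s+1))$. So $\phi^*$ moves by at most $(\xi\beta/2+\beta_1)/s\le\beta/s$, and Assumptions 1 hold. Moreover,
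$$f(S)=s\big[\bar\ell-c-\nu+\mu\beta_1(1+z_\theta(S))\big]+\nu,$$
which is affine in $\theta$.

**Applying Lemma 11.** The null instance uses $z_0$ in place of $z_1$. Its value on feasible sets depends only on $s$ and increases with $s$, so condition (i) holds.

We have $H\ge2\ln(2-\delta)-1.6\xi$ and $H<1.39$. Hence, when $\theta_j\le\xi$,
$$F(\theta,U)-F_0^{\max}=(1-\theta_j)\delta\mu\beta_1H\ge(1-\xi)^3\delta M\beta H\ge\tau-5.8\,\xi\delta M\beta.\tag7$$

A retraining query has its null answer if $z_1(S)=z_0(S)$. Near the point of an evaluation query, at most one term of $\zeta_\theta$ is nonzero, and the query determines which one. So (6) bounds the probability of a different answer for either kind of query. Taking $\xi=\varepsilon/6$ gives conditions (ii) and (iii). ∎

### D.2 THE RATE ABOVE THE FLOOR: THEOREM 6

Use the preceding construction with $\xi=10^{-5}/k$. If $M=0$, take $\nu=0$ and keep the same choice of maximizer. We add two blocks of parameters.

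**The new blocks.** Let $r=\beta/(10k)$. Append $(ry,r\psi)$ to $\phi$, where
$$y\in[0,1]^n,\quad\sum_ly_l\le k,\qquad\psi\in\mathbb R^{n^3},\quad\|\psi\|\le1.$$
This does not change $\|\phi\|_\infty$. Let $v$ be a uniformly random unit vector in $\mathbb R^{n^3}$. Put $\omega_i=1/3$ for $i\in U$ and $\omega_i=-1$ otherwise. Define
$$t=(\langle v,\psi\rangle-1/n)_+,\qquad P(y)=\frac2{3k}\sum_ly_l^{3/2},$$
$$G_i=(1-t)(y_i-P(y))+t(1-\theta_j)\omega_i-(\|\psi\|-1/n)_+^2 .$$
Add $(Lr/10)G_i$ to $u_i$, and hence to $\ell_i$.

We have $0\le P\le2/3$ and $\|\nabla P\|^2=\sum_ly_l/k^2\le1$. Thus $G_i$ is 2-Lipschitz in $y$ and 4-Lipschitz in $\psi$. The added term is therefore $L/2$-Lipschitz in $\phi$. As $M\le L/2$, each $\ell_i$ is $L$-Lipschitz.

**The maximizer.** The old and new blocks are optimized separately. Since $t<1$, the optimal $y$ maximizes $s^{-1}\sum_{i\in S}y_i-P(y)$. Coordinatewise maximization gives the feasible point $y^*=\min\{1,(k/s)^2\}\mathbf 1_S$, with value
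$$Y(s)=\begin{cases}1-2s/(3k),&s\le k,\\ (k/s)^2/3,&s\ge k.\end{cases}$$
Put
$$X=(1-\theta_j)\,\frac{4|S\cap U|/s-3}{3}-Y(s)\le\frac13 .$$
It remains to maximize $tX-(\|\psi\|-1/n)_+^2$, which is at most $tX-t^2$. We take $\psi^*=(1/n+X/2)v$ if $X>0$, and $\psi^*=0$ otherwise. Both attain the maximum $X_+^2/4$.

Consequently, $f(S)$ gains the term $s(Lr/10)[Y(s)+X_+^2/4]$. This is convex in $\theta$ and has a Lipschitz gradient.

**Stability.** Add one element to $S$. The overlap fraction changes by at most $1/s$, and $Y$ by at most $2/(3s)$. Hence $X$ changes by at most $2/s$, and $\psi^*$ moves by at most $1/n+1/s\le2/s$.

For $s<k$, the vector $y^*$ moves by $1$. For $s\ge k$, it moves by at most $(k/s)^2+\sqrt s\cdot2k^2/s^3\le3(k/s)^2$. So $s$ times its movement is at most $3\min\{s,k^2/s\}$. There are two cases.

- If $s+1\le b/4$, then $z_\theta$ vanishes on both sets by (5). So $s$ times the movement of $\phi^*$ is at most $\xi\beta/2+r(3k+2)\le\beta$.
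- Otherwise $s\ge b/8\ge3k^2$, so $y^*$ moves by at most $1/s$. The square of $s$ times the movement of $\phi^*$ is then at most
$$\beta^2\Big[(1-\xi)^2+\frac{\xi^2}4+\frac1{20k^2}\Big]\le\beta^2\Big[1-\xi+\frac1{20k^2}\Big]\le\beta^2 .$$

**Applying Lemma 11.** In the null instance, also set $t\equiv0$. Its value on feasible sets still depends only on $s$, and increases with $s$ for large $\bar\ell-c$. At $\theta=\mathbf e_j$ we have $X<0$ for every set. Thus (i) holds.

For $S=U$ and $\theta_j\le\xi$, we have $X\ge0.3$. The new blocks therefore add more than $\delta Lr/500=2\cdot10^{-4}\delta L\beta/k$ to the gap. The deficit from $\tau$ in (7) is at most $3\cdot10^{-5}\delta L\beta/k$. This proves (ii).

For (iii), note that $X\le0$ for every $\theta$ if $s\le k$ or $|S\cap U|\le3s/4$. By Lemma 10, the new blocks affect a retraining query with probability at most $\delta^{k/8}$.

They affect an evaluation query only if $\langle v,\psi\rangle\ge1/n$. A uniform unit vector in $\mathbb R^d$ has inner product at least $x$ with a fixed unit vector with probability at most $e^{-dx^2/2}$ (Ball, 1997, Lemma 2.2). So this event has probability at most $e^{-n/2}$.

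The assumption on $b$ gives $e^{-n/2}\le e^{-\xi^2b/2}\le\delta^{k/8}$. Together with (6), each query has a different answer with probability at most $2\delta^{k/8}=1/(4Q)$. ∎

### D.3 QUADRATIC GROWTH: THEOREM 7

**Part (1).** Set $\xi=\min\{\varepsilon/8,\ \varepsilon^2/(256\Gamma)\}$ and $\Lambda=\sqrt{\Gamma/(16\xi)}$. If $b<2/\xi$, enumerate all feasible sets. Otherwise draw anchors as in Section 3.2, and call SPREAD with
$$m_i=\ell_i(\phi^*(A))-c_i,\qquad g_i(S)=-\Lambda[u_i(\phi^*(S))-u_i(\phi^*(A))],$$
$B=2\Lambda L\beta$ and $\lambda=0$. Lemma 1 verifies the hypothesis of Lemma 9.

Let $U$ be optimal and $s=|U|\ge1$. Optimality of $\phi^*(U)$ gives $\sum_{i\in U}g_i(S)\ge-\Lambda\Delta_A(U)$ for every $S$. Lemma 9 therefore yields
$$\mathbb E[m(S)-\Lambda\Delta_A(S)]\ge m(U)-\Lambda\Delta_A(U)-(2+\xi s)B .$$
For any $s$-set $S$, Assumption 2 gives
$$|f(S)-m(S)-\Delta_A(S)|\le sK\|\phi^*(S)-\phi^*(A)\|\le K\sqrt{s\Delta_A(S)/\alpha}\le\Lambda\Delta_A(S)+\frac{sK^2}{4\alpha\Lambda}.$$
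Apply this to both $S$ and $U$. Condition on $A\subseteq U$ and use (4):
$$\begin{aligned}\mathbb E[f(U)-f(S)]&\le(1+2\Lambda)\,\mathbb E\Delta_A(U)+\frac{sK^2}{2\alpha\Lambda}+(2+\xi s)B\\&\le bL\beta\Big[2\xi+8\Lambda\xi+\frac\Gamma{2\Lambda}\Big]=bL\beta\big[2\xi+4\sqrt{\Gamma\xi}\big]\le\tfrac12\varepsilon bL\beta.\end{aligned}$$
Markov's inequality, (3) and repetition finish the proof.

**Part (2).** Split $D$ into $k/\delta$ groups of size $b/k$, and let $[i]$ denote the group of $i$. Let $I$ be a uniformly random set of $k$ groups, and let $U$ be their union. For $w\in\mathcal P_{k/\delta}$, put
$$\pi(w)=\sum_{l\in I}\min\{w_l,1/k\},\qquad\zeta_\theta(w)=(1-\theta_j)(4\pi(w)-3)_+\in[0,1].$$
The function $\zeta_\theta$ is $4\sqrt k$-Lipschitz. Let $H=2\varepsilon L\beta/K$. The hypotheses give $H\le\beta/8$ and $\alpha kH^2\le L\beta/4096$. Define
$$\phi=(\beta w/4,\ \beta/4+Hz),\qquad z\in[0,1],\qquad p_i=K\|\phi\|_\infty=K(\beta/4+Hz),$$
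$$u_i=\bar\ell-\frac{L\beta}{64}\|w-\mathbf e_{[i]}\|^2-2\alpha H^2(z-\zeta_\theta(w))^2 .$$
The maximizer is $(w_S,\zeta_\theta(w_S))$, where $w_S$ is the empirical distribution of the groups in $S$.

*Stability.* Adding an element moves at most $1/s$ of the mass of $w_S$. So $w_S$ moves by at most $2/s$, and $\pi(w_S)$ changes by at most $1/s$. Hence $\phi^*$ moves by at most $(\beta/2+4H)/s\le\beta/s$.

*Lipschitz continuity.* As a function of $\phi$, each $u_i$ has Lipschitz constant at most
$$\frac{\sqrt2L}8+\frac{64\alpha H^2\sqrt k}\beta+4\alpha H\le\frac{\sqrt2L}8+\frac L{64}+\frac L{16}<\frac L2 .$$
So $\ell_i$ is $L$-Lipschitz.

*Quadratic growth.* At $\phi$, the average utility on $S$ falls short of its maximum by
$$\frac{L\beta}{64}\|w-w_S\|^2+2\alpha H^2(z-\zeta_\theta(w))^2.$$
On the other hand,
$$\|\phi-\phi^*\|^2\le(\beta^2/16+32kH^2)\|w-w_S\|^2+2H^2(z-\zeta_\theta(w))^2 .$$
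Since $\alpha(\beta^2/16+32kH^2)\le L\beta/64$, Assumption 2 holds.

*Applying Lemma 11.* Take $\xi=1/4$, and let the null instance have $\zeta_\theta\equiv0$. We have
$$f(S)=s\Big[\bar\ell-c-\frac{L\beta}{64}+\frac{K\beta}4+KH\zeta_\theta(w_S)\Big]+\frac{L\beta}{64}\,s\|w_S\|^2,$$
which is affine in $\theta$. Since $s\|w_S\|^2\le b/k$, with equality at $U$, condition (i) holds. For $\theta_j\le1/4$, the gap at $U$ is at least $\frac34\delta KH>\varepsilon\delta L\beta$, giving (ii).

For fixed $w$, the quantity $k\pi(w)$ is a sum of $k$ draws without replacement from the numbers $\min\{kw_l,1\}$. Their mean is at most $\delta$. By Lemma 10, $\pi(w)\ge3/4$ with probability at most $\delta^{k/8}$. Otherwise $\zeta_\theta$ vanishes near $w$ for all $\theta$. Apply this at the queried $w$, or at $w_S$, to obtain (iii). ∎

## E AUXILIARY LEMMAS

**Lemma 8.** *Let $1\le s<n$. Draw an $s$-set $S$ with probability proportional to a product of positive weights of its elements, and let $x_i=\Pr(i\in S)$. For each $i$, one can couple $S$ with a set $S^i$ distributed as $S$ given $i\in S$, so that $S^i\setminus\{i\}\subseteq S$. Moreover, $\Pr(A\subseteq S)\le\prod_{i\in A}x_i$ for every $A$.*

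*Proof.* We first show that, on any ground set, the product-weighted laws for sizes $r-1$ and $r$ can be coupled by inclusion. This is trivial if $r=1$ or $r$ is the size of the ground set.

Otherwise take an element of weight $a$, and let $e_r$ be the elementary symmetric polynomials of the other weights. Its inclusion probability at size $r$ is $ae_{r-1}/(ae_{r-1}+e_r)$. By Newton's inequality $e_{r-1}^2\ge e_re_{r-2}$, this is at least its inclusion probability at size $r-1$. Couple the two decisions monotonically. If they agree, apply induction on the ground set. If they differ, the remaining sets have the same law and can be taken equal.

If $i\in S$, let $S^i=S$. Otherwise apply this coupling on $D\setminus\{i\}$ with $r=s$. Finally, for $i\in A$,
$$\Pr(A\subseteq S)=x_i\Pr(A\setminus\{i\}\subseteq S^i)\le x_i\Pr(A\setminus\{i\}\subseteq S),$$
and induction proves the last claim. ∎

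**Lemma 9.** *Let $1\le s<n$, $0<\xi\le1$ and $0\le\lambda\le2B$. Suppose $|g_i(S)-g_i(S')|\le2B|S\setminus S'|/s$ for all $i$ and all $s$-sets $S,S'$. Let $S$ be a uniformly chosen member of the output of SPREAD. Then, for every $s$-set $U$,*
$$\mathbb E\Big[m(S)+\sum_{i\in S}g_i(S)\Big]\ge m(U)+\mathbb E\Big[\sum_{i\in U}g_i(S)-\lambda\Big(|S\cap U|-\frac{s^2}n\Big)\Big]-(2+\xi s)B .$$

*Proof.* The case $B=0$ is immediate. Let $Z(W)=\sum_{|S|=s}e^{\eta W(S)}$. Let $\mathbb E_t$ denote expectation over a fresh set $S'$ drawn from the law of round $t$, and let $x_t$ be its vector of inclusion probabilities. Put $m'=m+g(S_0)$. Jensen's inequality gives
$$\ln\frac{Z(V_t)}{Z(W_{t-1})}=-\ln\mathbb E_te^{-\eta m'(S')}\le\eta\langle x_t,m'\rangle .$$
The entries of $r_t$ lie in $[0,6B]$, and $6B\eta\le1$. Expand $\prod_{i\in S'}(1+(e^{\eta r_{t,i}}-1))$ and apply Lemma 8:
$$\ln\frac{Z(W_t)}{Z(V_t)}=\ln\mathbb E_te^{\eta r_t(S')}\le\sum_ix_{t,i}(e^{\eta r_{t,i}}-1)\le\eta\langle x_t,r_t\rangle+36\eta^2B^2s .$$
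Sum over $t$, using $\ln Z(W_0)\le s\ln(en)$ and $\ln Z(W_T)\ge\eta W_T(U)$. The constant vector $4B\mathbf 1$ cancels, and we obtain
$$\frac1T\sum_t\big\langle x_t-\mathbf 1_U,\ m+g(S_t)-\lambda\mathbf 1_{S_t}\big\rangle\ge-12Bs\sqrt{\ln(en)/T}\ge-\xi sB.\tag8$$

Now condition on the rounds before $t$. By Cauchy–Schwarz, $\mathbb E\langle x_t,\mathbf 1_{S_t}\rangle=\|x_t\|^2\ge s^2/n$. The coupling in Lemma 8 changes at most one element of the set, so
$$\mathbb E\sum_{i\in S_t}g_i(S_t)=\sum_ix_{t,i}\,\mathbb E[g_i(S_t)\mid i\in S_t]\ge\mathbb E\langle x_t,g(S_t)\rangle-2B .$$
Take expectations in (8) and substitute these two bounds. ∎

**Lemma 10.** *Let $X$ be the sum of $k$ draws without replacement from numbers in $[0,1]$ whose mean is at most $\delta\le1/2$. Then, for $\xi>0$,*
$$\Pr(X>(\delta+\xi)k)\le e^{-2\xi^2k},\qquad\Pr(X\ge3k/4)\le\delta^{k/8}.$$

*Proof.* The first bound is Hoeffding's inequality for sampling without replacement. By Hoeffding (1963, Theorem 4), the expectation of a convex function of $X$ is at most its value under sampling with replacement. Hence $\mathbb E\,\delta^{-X}\le(2-\delta)^k$, and Markov's inequality gives $\Pr(X\ge3k/4)\le[(2-\delta)\delta^{3/4}]^k$. The function $(2-\delta)\delta^{5/8}$ increases on $(0,1/2]$ and is below $1$ at $1/2$. ∎

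**Lemma 11.** *Let $\Theta=\mathcal P_N$ with $N=\lceil4/\xi\rceil$. Consider a fixed null instance whose objective $F_0(S)$ does not depend on $\theta$, and put $F_0^{\max}=\max_{|S|\le b}F_0(S)$. Consider also a random instance that depends on a uniform index $j$ and a $b$-set $U$, and possibly on other randomness. Suppose that:*

- *(i) $F(\mathbf e_j,\cdot)=F_0$ and $F_0(U)=F_0^{\max}$;*
- *(ii) $F(\theta,U)>F_0^{\max}+\mathcal E$ whenever $\theta_j\le\xi$;*
- *(iii) each fixed query is answered differently in the two instances with probability at most $1/(4Q)$.*

*Then the support of the random instance is $(Q,\mathcal E)$-hard.*

*Proof.* Fix the algorithm's random bits and run it on the null instance. If it returns a set, append a retraining query for that set. By a union bound over at most $Q$ queries, the run on the random instance is identical with probability at least $3/4$.

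Suppose the null run returns a model $\hat\theta$. It is independent of $j$, so $\Pr(\hat\theta_j>\xi)\le1/(N\xi)\le1/4$. By (i), $\mathrm{OPT}\le F_0^{\max}$. By (ii), the error exceeds $\mathcal E$ with probability at least $1/2$.

For an algorithm that returns a set, give it $\theta=\mathbf 1/N$, so that $\theta_j\le\xi$. If the two runs agree, its set has value at most $F_0^{\max}$. By (ii), its error exceeds $\mathcal E$.

Averaging over the random bits and the instance proves the claim. ∎
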